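\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\C{\mathbf{C}}\def\D{\mathbf{D}}
\def\E{\mathbf{E}}\def\F{\mathbf{F}}\def\G{\mathbf{G}}\def\bH{\mathbf{H}}
\def\Id{\mathbf{I}}\def\M{\mathbf{M}}\def\bO{\mathbf{O}}\def\bP{\mathbf{P}}
\def\Q{\mathbf{Q}}\def\R{\mathbf{R}}\def\bS{\mathbf{S}}\def\T{\mathbf{T}}
\def\U{\mathbf{U}}\def\V{\mathbf{V}}\def\W{\mathbf{W}}\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}
\def\bSigma{\mathbf{\Sigma}}\def\bLambda{\mathbf{\Lambda}}\def\bOmega{\mathbf{\Omega}}
\def\balpha{\boldsymbol{\alpha}}
\def\bu{\boldsymbol{u}}\def\bv{\boldsymbol{v}}\def\bx{\boldsymbol{x}}\def\by{\boldsymbol{y}}
\def\calV{\mathcal{V}}\def\calI{\mathcal{I}}\def\calJ{\mathcal{J}}\def\calS{\mathcal{S}}
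\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\emb}{emb}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Error Rate for Completion of\\ Block-wise Overlapping Noisy Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several data sources describe overlapping sets of entities, a low-rank matrix has to be completed from noisy principal sub-matrices. Zhou, Cai and Lu proposed the BONMI algorithm for this problem and stated a spectral norm rate for the embedding it returns. We give a short proof of their theorem, for the same estimator and under the same assumptions. The proof rests on one elementary lemma: a spectral embedding has small relative error in every seminorm that is compatible with right multiplication and in which the noise acts as a small operator. Used with the spectral norm and with a seminorm that measures the shared rows, the lemma controls all the embeddings in the algorithm. The resulting two-source rate has none of the rank, coherence and logarithmic factors of the original one. The argument also avoids an incorrect sampling lemma in the original proof, allows for estimated weights, and extends to multiple sources.
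\end{abstract}
\noindent{\bf Keywords:} Block-wise missing data, matrix completion, orthogonal Procrustes problem, spectral perturbation.

\section{Introduction}

The theory of matrix completion mostly concerns entries that are revealed independently of each other \citep{candes2009,ma2018}. Data integration produces a different pattern. Each source covers some of the entities and reports a noisy value for every pair among them, so whole blocks are observed and whole blocks are missing. Structured patterns of this kind were studied by \citet{bishop2014} and \citet{cai2016}.

\citet{zhou2021} proposed Block-wise Overlapping Noisy Matrix Integration (BONMI) for this setting. It computes a spectral embedding for each source, aligns the embeddings on the shared entities by an orthogonal matrix, and fills the missing blocks with inner products. Suppose that each of two sources contains a random fraction of about $p_0$ of $N$ entities. Their main theorem bounds the error of the final embedding by $\sigma\sqrt{N/\lambda_{\min}}$, up to powers of the rank and, in one regime, a logarithmic factor. Here $\sigma$ is the noise level and $\lambda_{\min}$ is the smallest nonzero eigenvalue of the signal.

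The difficulty lies in the alignment. The shared entities make up a fraction of about $p_0$ of a source, so the signal on their rows is smaller by a factor $\sqrt{p_0}$. One has to show that the embedding error on these rows is smaller by the same factor. We do so with a seminorm that dominates the norm of the shared rows, is small on the signal, and makes the noise a bounded operator. A relative error bound in such a seminorm follows in a few lines from the eigenvalue equation.

The closest earlier analyses are those of \citet{zhou2021} and \citet{zheng2024chain}. The first uses an exact recovery proposition and ten auxiliary statements, which draw on five perturbation lemmas of \citet{ma2018} and on the moment bounds of \citet{tropp2008} for random sub-matrices. The lemma that supplies its factor $\sqrt{p_0}$ is false as stated (Remark~\ref{rem:gap}). The second obtains finer, entrywise conclusions for chains of sources, with BONMI as a special case. It passes through $\ell_2/\ell_\infty$ bounds for the embeddings, and its signal-to-noise condition has an extra factor $\sqrt{\log N}$, so it does not cover the full range of the theorem. Other work treats different estimators. \citet{zheng2024quilt} analyze a least squares alignment deterministically, at a cost per merge that would be of order $p_0^{-1/2}$ here, and \citet{zheng2026} align all sources jointly.

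Several ingredients of our proof have precedents. Controlling eigenvectors through powers of the noise is the Neumann trick of \citet{eldridge2018}. Deleting part of the noise to gain independence is the idea behind leave-one-out analysis \citep{abbe2020,ma2018}, although we need no auxiliary eigenvectors. A supremum over powers of an operator is a classical way to define an adapted norm \citep{rota1960}, and reading an approximate rotation off the eigenvalue equation is standard in factor analysis \citep{bai2003}. The bound we use for polar factors is of a known type \citep{mathias1993,li1995}, and we prove it by a standard numerical range argument.

This paper makes three contributions. First, it proves the two-source theorem in about two pages, importing only Weyl's inequality, the matrix Chernoff bound and Hoeffding's inequality with a net argument. No sin-theta theorem, row-wise expansion or separate noiseless analysis is needed. Second, the proof removes the extra factors from the rate. Third, it accounts for the dependence of the aggregation weights on the noise, also when there are many sources.

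Section~\ref{sec:meth} recalls the model and the algorithm, Section~\ref{sec:thm} states the results, and Section~\ref{sec:dis} concludes. All proofs are in the supplement that follows the references.

\section{Methodology}\label{sec:meth}

\subsection{Notations}
We write $\|\A\|$ and $\|\A\|_{\rm F}$ for the spectral and Frobenius norms, $\sigma_j(\A)$ for the $j$th largest singular value, and $\circ$ for the entrywise product. The matrix $\A_{\calI}$ consists of the rows of $\A$ in $\calI$, the matrix $\A_{\cdot,\calJ}$ of the columns in $\calJ$, and $\A_{\calI,\calJ}$ is the corresponding block. Rows and columns keep their original labels in a sub-matrix.

For a symmetric matrix $\W$, let $\emb(\W)=\V\bLambda^{1/2}$, where the diagonal matrix $\bLambda$ holds the $r$ largest eigenvalues and $\V$ holds corresponding orthonormal eigenvectors. Any negative entries of $\bLambda$ are replaced by zero, so $\|\emb(\W)\|^2\le\|\W\|$ always holds. For a square matrix $\C$ with singular value decomposition $\U\bOmega\V^\top$, let $\G(\C)=\U\V^\top$.

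The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed bounds for $\max_s p_s/p_0$ and $\tau$ in Assumptions~\ref{as:p} and~\ref{as:tau}. We write $a\ll b$ if $a\le cb$ for a sufficiently small constant $c>0$ of this kind.

\subsection{Model}
The model and the four assumptions are those of \citet{zhou2021}. The signal $\W^*=\U^*\bSigma^*(\U^*)^\top\in\RR^{N\times N}$ is positive semi-definite of rank $r$. Here $\U^*\in\RR^{N\times r}$ has orthonormal columns and rows $\bu_i^\top$, and the diagonal entries of $\bSigma^*$ range from $\lambda_{\min}>0$ to $\lambda_{\max}$. Independently for all $i\in[N]$ and $s\in[m]$, entity $i$ belongs to the set $\calV_s$ with probability $p_s$. Source $s$ reports
\[
\W^s=\W^*_{\calV_s,\calV_s}+\E^s,
\]
where $\E^s$ is a symmetric noise matrix. Let $\calV^*=\bigcup_s\calV_s$ and $n=|\calV^*|$. The target is $\X^*=\emb(\W_0^*)$, where $\W_0^*=\W^*_{\calV^*,\calV^*}=\X^*(\X^*)^\top$.

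\begin{assump}\label{as:mu}
The coherence $\mu_0=(N/r)\max_i\|\bu_i\|^2$ is bounded.
\end{assump}

\begin{assump}\label{as:p}
With $p_0=\min_s p_s$, the ratio $\max_s p_s/p_0$ is bounded, and $p_0\ge C\sqrt{\mu_0r\log N/N}$ for a large enough constant $C$.
\end{assump}

\subsection{BONMI Algorithm}

{\it Step I: Aggregation.} Each source receives a weight $w_s>0$ computed from $\W^s$ alone. BONMI takes $w_s=\widehat\sigma_s^{-2}$, where $|\calV_s|\widehat\sigma_s$ is the Frobenius distance from $\W^s$ to its rank-$r$ truncation. (If $\widehat\sigma_s=0$, put $w_s=1$.) Every entry seen by some source is estimated by
\[
\widetilde\W(i,j)=\sum_{s:\ i,j\in\calV_s}\alpha^s_{ij}\W^s(i,j),
\qquad
\alpha^s_{ij}=\frac{w_s\one(i,j\in\calV_s)}{\sum_k w_k\one(i,j\in\calV_k)}.
\]

{\it Step II: Imputation.} Let $\widetilde\X_s=\emb(\widetilde\W_{\calV_s,\calV_s})$. For $s<k$ and $\calI=\calV_s\cap\calV_k$, the block $\W^*_{\calV_s,\calV_k}$ is estimated by
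\begin{equation}\label{eq:P}
\bP_{sk}=\widetilde\X_s\,\G\big((\widetilde\X_s)_{\calI}^\top(\widetilde\X_k)_{\calI}\big)\,\widetilde\X_k^\top .
\end{equation}
Each symmetric pair of unobserved entries of $\widetilde\W$ is copied from a matrix $\bP_{sk}$ that covers it. If several do, BONMI takes the smallest $\widehat\sigma_s+\widehat\sigma_k$, but this choice plays no role below. Call the completed symmetric matrix $\widehat\W$.

{\it Step III: Low-rank approximation.} The output is $\widehat\X=\emb(\widehat\W)$.

\section{Theoretical Analysis}\label{sec:thm}

The remaining assumptions concern the noise and the condition number.

\begin{assump}\label{as:noise}
Given the index sets, the entries of $\E^1,\dots,\E^m$ on and above the diagonal are independent, have mean zero, and have sub-Gaussian norm at most $\sigma$, where $\sigma\sqrt{N/p_0}\ll\lambda_{\min}$.
\end{assump}

\begin{assump}\label{as:tau}
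The condition number $\tau=\lambda_{\max}/\lambda_{\min}$ is bounded.
\end{assump}

\begin{theorem}\label{thm:two}
Let $m=2$ and let Assumptions~\ref{as:mu}--\ref{as:tau} hold. With probability $1-O(N^{-3})$, there is an orthogonal $r\times r$ matrix $\bO_X$ such that
\[
\|\widehat\X\bO_X-\X^*\|\lesssim\sigma\sqrt{\frac{N}{\lambda_{\min}}}.
\]
\end{theorem}

\begin{remark}\label{rem:compare}
Let $K=r\mu_0\tau$. With the same assumptions and probability, Theorem~7 of \citet{zhou2021} gives the bound
\[
\{1+(1-p_0)K^2g\}\,K\sigma\sqrt{N/\lambda_{\min}}.
\]
Here $g=1$ if $p_0=o(1/\log N)$ or $p_0$ is bounded away from zero, and $g=p_0\log N\gtrsim1$ in the intermediate regime. Since $K\ge1$, Theorem~\ref{thm:two} implies both cases. The rank may grow with $N$, and $\mu_0$ enters our proof only through Assumption~\ref{as:p}.
\end{remark}

\begin{remark}\label{rem:gap}
Lemma~S.8 of \citet{zhou2021} concerns a low-rank matrix whose $d$ columns are kept independently with probability $p=o(1/\log d)$. It asserts that the norm shrinks by a factor $O(\sqrt p)$, except with probability $d^{-3}$. For the row vector $(1,0,\dots,0)$ and $p=d^{-1/4}$, however, the norm is unchanged with probability $d^{-1/4}$. The factor $\sqrt{p_0}$ must therefore come from some property of the embedding error beyond its norm and rank. In our proof it comes from \eqref{eq:signal}.
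\end{remark}

The same method handles any number of sources.

\begin{theorem}\label{thm:many}
Let $m\ge2$, let $q=1-(1-p_0)^m$, and let Assumptions~\ref{as:mu}--\ref{as:tau} hold. With probability $1-O(m^2N^{-3})$, we have $n\ge qN-\sqrt{2N\log N}$, and there is an orthogonal matrix $\bO_X$ such that
\[
\|\widehat\X\bO_X-\X^*\|\lesssim m^2\sqrt{\frac{rp_0}{q}}\;\sigma\sqrt{\frac{N}{\lambda_{\min}}}.
\]
\end{theorem}

\begin{remark}
Theorem~9 of \citet{zhou2021} fixes $\epsilon\in(0,1)$, takes $m=\lceil\ell\rceil$ with $\ell=\log\epsilon/\log(1-p_0)$, and gives the bound
\[
\big\{1+(1-p_0)K^2g\,\ell^2\sqrt{p_0/q}\big\}K\sigma\sqrt{N/\lambda_{\min}}.
\]
As $m\ge2$ forces $m\le2\ell$ and $1-p_0>\epsilon$, this follows from Theorem~\ref{thm:many} for each fixed $\epsilon$. The constant is uniform in $\epsilon$ when $p_0$ is bounded away from one, as their Proposition~S.9 assumes. Their accompanying claim $n\ge(1-\epsilon)N$ needs a lower-order correction such as the one above. Indeed, if $p_1=p_2=1/2$ and $\epsilon=1/4$, then $n\sim{\rm Binomial}(N,3/4)$ and $\PP(n\ge3N/4)\to1/2$.
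\end{remark}

\section{Discussion}\label{sec:dis}

The analysis of BONMI needs three perturbation bounds: for each local embedding, for its shared rows, and for the final embedding. All three are instances of Lemma~\ref{lem:emb}. For two sources, the rate obtained is the one that this lemma would give if every entry of $\W_0^*$ were observed with noise of level $\sigma$. We do not claim that the dependence on $m$ and $r$ in Theorem~\ref{thm:many} is sharp, and we have not treated the variant for asymmetric matrices sketched by \citet{zhou2021}.

\newpage
\begin{center}
{\Large Technical supplementary material}
\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{theorem}{0}\renewcommand{\thetheorem}{S.\arabic{theorem}}

Throughout, we write $p=p_0$, $\lambda=\lambda_{\min}$ and $\X=\U^*(\bSigma^*)^{1/2}$, so that $\W^*=\X\X^\top$. The aggregated noise of source $s$ is $\widetilde\E_s=\widetilde\W_{\calV_s,\calV_s}-\X_{\calV_s}\X_{\calV_s}^\top$. Since $\mu_0\ge1$, Assumption~\ref{as:p} gives $Np^2\ge C^2r\log N$. The two deterministic lemmas and the two standard concentration bounds that we use are in Section~\ref{sec:details}.

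\section{Proof of Theorem \ref{thm:two}}

\subsection{Size of the Signal and the Noise}\label{sec:size}

This subsection holds for every $m$. Let $\calS$ be one of the sets $\calV_s$, $\calV_s\cap\calV_k$ with $s\ne k$, or $\calV^*$. It contains each entity independently with some probability $\pi_{\calS}\ge p^2$. Apply Lemma~\ref{lem:chernoff} with $L=\mu_0r/N$ to the scalars $\one(i\in\calS)/N$ and to the matrices $\one(i\in\calS)\bu_i\bu_i^\top$. By Assumption~\ref{as:p}, with probability $1-O(m^2N^{-3})$ all these sets satisfy
\begin{equation}\label{eq:design}
|\calS|\le2\pi_{\calS}N,\qquad
\tfrac12\pi_{\calS}\lambda\le\sigma_r(\X_{\calS})^2\le\|\X_{\calS}\|^2\le2\tau\pi_{\calS}\lambda .
\end{equation}
We condition on index sets with this property. The singular values of $\X_{\calV_s}$ are then of order $\sqrt{p\lambda}$, and those of $\X_{\calV_s\cap\calV_k}$ are of order $p\sqrt\lambda$.

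Lemma~\ref{lem:net}, with $\Y$ the identity and $u=Np$, gives a constant $C_1$ such that, with probability $1-O(mN^{-3})$,
\begin{equation}\label{eq:noise}
\max_s\|\E^s\|\le\delta/3,\qquad\text{where }\delta=C_1\sigma\sqrt{Np}.
\end{equation}
Assumption~\ref{as:noise} says that $\rho=\delta/(p\lambda)\ll1$.

\subsection{Error on the Overlap}\label{sec:overlap}

Let $m=2$ and $\calI=\calV_1\cap\calV_2$, and fix $s\in\{1,2\}$. The matrices $\widetilde\E_s$ and $\E^s$ differ only on the block $\calI\times\calI$, where the difference is $a(\E^1_{\calI,\calI}-\E^2_{\calI,\calI})$ for some $|a|\le1$. Hence $\|\widetilde\E_s\|\le\delta$, whatever the weights are.

Let $\F$ be $\E^s$ with the columns in $\calI$ set to zero. For $\Y\in\RR^{|\calV_s|\times r}$ define the seminorm
\begin{equation}\label{eq:nu}
\nu(\Y)=\sup_{t=0,1,2,\dots}\frac{\|(\F^t\Y)_{\calI}\|}{(2\delta)^t}.
\end{equation}
(If $\sigma=0$, keep only the term $t=0$.) Since $\|\F\|\le\delta$, for every $r\times r$ matrix $\M$ we have
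\begin{equation}\label{eq:basic}
\|\Y_{\calI}\|\le\nu(\Y)\le\|\Y\|,\qquad \nu(\Y\M)\le\nu(\Y)\|\M\|.
\end{equation}

{\it The noise is a bounded operator for $\nu$.} Let $\E$ be either $\E^s$ or $\widetilde\E_s$. Then $\E\Y=\F\Y+\E_{\cdot,\calI}\Y_{\calI}$. Shifting $t$ in \eqref{eq:nu} for the first term, and using \eqref{eq:basic} for the second, gives
\begin{equation}\label{eq:bounded}
\nu(\E\Y)\le2\delta\,\nu(\Y)+\delta\|\Y_{\calI}\|\le3\delta\,\nu(\Y).
\end{equation}

{\it The signal is small for $\nu$.} Let $\calJ=\calV_s\setminus\calI$. For $t\ge1$,
\[
(\F^t\X_{\calV_s})_{\calI}=\E^s_{\calI,\calJ}\,(\E^s_{\calJ,\calJ})^{t-1}\X_{\calJ}.
\]
The first factor has independent entries and is independent of $\E^s_{\calJ,\calJ}$. Apply Lemma~\ref{lem:net} to it conditionally on $\E^s_{\calJ,\calJ}$, with $u=tNp^2$. The failure probabilities sum to $\sum_{t\ge1}2e^{-tNp^2}=O(N^{-3})$. Intersecting with the event \eqref{eq:noise} and using $|\calI|+r\lesssim Np^2$, we get for all $t\ge1$
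\[
\|(\F^t\X_{\calV_s})_{\calI}\|\lesssim\sigma\sqrt{tNp^2}\;\delta^{t-1}\sqrt{p\lambda}\asymp\sqrt t\,\delta^t\,p\sqrt\lambda .
\]
The term $t=0$ is $\|\X_{\calI}\|\lesssim p\sqrt\lambda$. As $\sqrt t\le2^t$, it follows that
\begin{equation}\label{eq:signal}
\nu(\X_{\calV_s})\lesssim p\sqrt\lambda .
\end{equation}

Now apply Lemma~\ref{lem:emb} to $\X_{\calV_s}\X_{\calV_s}^\top+\widetilde\E_s$ with $\Delta=3\delta$, for both $\|\cdot\|$ and $\nu$. This is allowed because $\rho\ll1$. It gives an orthogonal matrix $\bO_s$ such that $\A_s=\widetilde\X_s\bO_s$ satisfies
\begin{equation}\label{eq:local}
\|\A_s-\X_{\calV_s}\|\lesssim\rho\sqrt{p\lambda},\qquad
\|(\A_s)_{\calI}-\X_{\calI}\|\lesssim\rho\,p\sqrt\lambda .
\end{equation}

\subsection{Imputation Error}\label{sec:impute}

Since $\G(\bO_1^\top\C\bO_2)=\bO_1^\top\G(\C)\bO_2$, the estimate \eqref{eq:P} equals $\bP_{12}=\A_1\R\A_2^\top$ with $\R=\G\big((\A_1)_{\calI}^\top(\A_2)_{\calI}\big)$. By \eqref{eq:design}, the second bound in \eqref{eq:local} and $\rho\le1$,
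\[
\|(\A_1)_{\calI}^\top(\A_2)_{\calI}-\X_{\calI}^\top\X_{\calI}\|\lesssim\rho\,p^2\lambda,
\qquad
\sigma_r(\X_{\calI}^\top\X_{\calI})\ge p^2\lambda/2 .
\]
Lemma~\ref{lem:polar} therefore gives $\|\R-\Id_r\|\lesssim\rho$. With the first bound in \eqref{eq:local}, each of the three factors of $\A_1\R\A_2^\top$ has relative error $O(\rho)$, and so
\begin{equation}\label{eq:impute}
\|\bP_{12}-\X_{\calV_1}\X_{\calV_2}^\top\|\lesssim\rho\,p\lambda=\delta .
\end{equation}

\subsection{Completion Error and Low-rank Approximation}

Partition $\widehat\W-\W_0^*$ into nine blocks along $\calV_1\setminus\calI$, $\calI$ and $\calV_2\setminus\calI$. Each block is a sub-matrix of $\widetilde\E_1$, of $\widetilde\E_2$, or of the error in \eqref{eq:impute} or its transpose. Hence $\|\widehat\W-\W_0^*\|\lesssim\delta\ll p\lambda$. The singular values of $\X^*$ are those of $\X_{\calV^*}$, which are of order $\sqrt{p\lambda}$ by \eqref{eq:design}. Lemma~\ref{lem:emb} for the spectral norm now yields
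\[
\|\widehat\X\bO_X-\X^*\|\lesssim\frac{\delta}{\sqrt{p\lambda}}\asymp\sigma\sqrt{\frac N\lambda}.
\]
The events used above hold together with probability $1-O(N^{-3})$. \qed

\section{Proof of Theorem \ref{thm:many}}

The size $n$ is binomial with mean at least $qN$, so by Hoeffding's inequality the bound on $n$ fails with probability at most $N^{-4}$. For the error bound we keep Section~\ref{sec:size}. Matrices are padded with zeros where necessary, and $\balpha^k$ is the matrix with entries $\alpha^k_{ij}$ on $\calV_k\times\calV_k$.

{\it Aggregation.} Fix $s\ne k$ and $l\in\{s,k\}$, and let $\calI=\calV_s\cap\calV_k$. We claim that, with probability $1-O(N^{-3})$,
\begin{equation}\label{eq:mask}
\|(\balpha^k\circ\E^l)_{\calI,\calI}\|\lesssim\sqrt p\,\delta .
\end{equation}
Condition on all sources other than $l$. On $\calI\times\calI$ we have $\alpha^k_{ij}=w_k/(w_l+c_{ij})\in[0,1]$, where the numbers $c_{ij}=\sum_{h\ne l}w_h\one(i,j\in\calV_h)$ are now fixed. This is a decreasing function of $c_{ij}$. So, whatever the value of $w_l$, each nonzero mask $[\one(\alpha^k_{ij}>x)]_{i,j\in\calI}$ is one of the at most $N^2$ fixed symmetric masks $\T=[\one(c_{ij}\le c_{i'j'})]_{i,j\in\calI}$ with $i',j'\in\calI$. Since $\alpha^k_{ij}=\int_0^1\one(\alpha^k_{ij}>x)\,dx$, the left side of \eqref{eq:mask} is at most $\max_{\T}\|\T\circ\E^l_{\calI,\calI}\|$. Lemma~\ref{lem:net} with $u=Np^2$ bounds this by $O(\sigma\sqrt{Np^2})$, except with probability $2N^2e^{-Np^2}$. This proves the claim.

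We take a union bound over $s,k,l$. On $\calV_s\times\calV_s$ the weights sum to one, so
\[
\widetilde\E_s-\E^s=\sum_{k\ne s}\big[\balpha^k\circ(\E^k-\E^s)\big]_{\calV_s,\calV_s},
\qquad
\balpha^s\circ\E^s=\E^s-\sum_{k\ne s}\balpha^k\circ\E^s .
\]
The $k$th summands are supported on $(\calV_s\cap\calV_k)^2$. Thus \eqref{eq:noise} and \eqref{eq:mask} give
\begin{equation}\label{eq:agg}
\|\widetilde\E_s-\E^s\|\lesssim m\sqrt p\,\delta,\qquad
\|\widetilde\E_s\|\lesssim m\delta,\qquad
\Big\|\sum_s\balpha^s\circ\E^s\Big\|\lesssim m^2\delta .
\end{equation}

{\it Imputation.} We show that, for all $s<k$,
\begin{equation}\label{eq:imputemany}
\|\bP_{sk}-\X_{\calV_s}\X_{\calV_k}^\top\|\lesssim m\delta .
\end{equation}
For each ordered pair $s\ne k$, define $\nu$ by \eqref{eq:nu} from $\E^s$ and $\calI=\calV_s\cap\calV_k$. The proofs of \eqref{eq:basic}, of \eqref{eq:bounded} for $\E=\E^s$, and of \eqref{eq:signal} do not involve the weights, so these bounds hold for all pairs with probability $1-O(m^2N^{-3})$. Put $\nu'(\Y)=\nu(\Y)+\sqrt p\,\|\Y\|$. Then $\nu'(\Y\M)\le\nu'(\Y)\|\M\|$ and $\nu'(\X_{\calV_s})\lesssim p\sqrt\lambda$, and by \eqref{eq:agg},
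\[
\nu'(\widetilde\E_s\Y)\le3\delta\,\nu'(\Y)+2\|\widetilde\E_s-\E^s\|\,\|\Y\|\lesssim m\delta\,\nu'(\Y).
\]
If $m\rho\ll1$, Lemma~\ref{lem:emb} with $\Delta\asymp m\delta$ gives \eqref{eq:local} with $m\rho$ in place of $\rho$, and Section~\ref{sec:impute} gives \eqref{eq:imputemany}. Otherwise $p\lambda\lesssim m\delta$, so $\|\widetilde\X_s\|^2\le\|\X_{\calV_s}\|^2+\|\widetilde\E_s\|\lesssim m\delta$ for every $s$, and \eqref{eq:imputemany} follows from the triangle inequality.

{\it Low-rank approximation.} On the observed entries, $\widehat\W-\W_0^*$ equals $\sum_s\balpha^s\circ\E^s$. The other entries are copied from the errors in \eqref{eq:imputemany} and their transposes. These are fewer than $m^2$ matrices, each of rank at most $2r$ and hence of Frobenius norm $O(\sqrt r\,m\delta)$. The imputed part of the error thus has Frobenius norm $O(\sqrt r\,m^2\delta)$. Together with \eqref{eq:agg}, this shows that
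\[
\Delta=\|\widehat\W-\W_0^*\|\lesssim\sqrt r\,m^2\delta .
\]
By \eqref{eq:design}, $\gamma=\sigma_r(\X^*)^2$ satisfies $\|\X^*\|^2\lesssim\gamma$ and $\gamma\ge q\lambda/2$. If $4\Delta\le\gamma$, Lemma~\ref{lem:emb} gives $\|\widehat\X\bO_X-\X^*\|\lesssim\Delta/\sqrt\gamma$. Otherwise the same bound holds because $\|\widehat\X\|+\|\X^*\|\lesssim\sqrt\Delta\le2\Delta/\sqrt\gamma$. Substituting the bounds on $\Delta$ and $\gamma$ proves the theorem. \qed

\section{Details of the Proofs}\label{sec:details}

\subsection{Perturbation of Spectral Embeddings}

\begin{lemma}\label{lem:emb}
Let $\W=\A\A^\top+\E$, where $\A\in\RR^{d\times r}$ has $\gamma=\sigma_r(\A)^2>0$ and $\E$ is symmetric with $\|\E\|\le\Delta\le\gamma/4$. There is an orthogonal matrix $\bO$ such that
\[
\nu\big(\emb(\W)\bO-\A\big)\le\frac{4\Delta}{\gamma}\,\nu(\A)
\]
for every seminorm $\nu$ on $\RR^{d\times r}$ that satisfies
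\[
\nu(\Y\M)\le\nu(\Y)\|\M\|\quad\text{and}\quad\nu(\E\Y)\le\Delta\,\nu(\Y)
\qquad\text{for all }\Y\in\RR^{d\times r},\ \M\in\RR^{r\times r}.
\]
The spectral norm is one such seminorm.
\end{lemma}

\begin{proof}
By Weyl's inequality, the $r$ largest eigenvalues of $\W$ are at least $\gamma-\Delta$. (The others have modulus at most $\Delta$, so ordering by modulus would select the same ones.) Write $\widehat\A=\emb(\W)=\V\bLambda^{1/2}$, and put
\[
\Z=\V\bLambda^{-1/2},\qquad \bH=\A^\top\Z,\qquad \theta=\Delta/(\gamma-\Delta)\le1/3 .
\]
The identities $\widehat\A=\W\Z$ and $\Z^\top\W\Z=\Id_r$ read
\[
\widehat\A=\A\bH+\E\widehat\A\bLambda^{-1},\qquad \bH^\top\bH=\Id_r-\Z^\top\E\Z .
\]
By the second, every singular value $h$ of $\bH$ has $|h-1|\le|h^2-1|\le\theta$. So $\Q=\G(\bH)$ satisfies $\|\bH-\Q\|\le\theta$. By the first, $\D=\widehat\A-\A\Q$ satisfies
\[
\nu(\D)\le\nu\big(\A(\bH-\Q)\big)+\nu(\E\widehat\A\bLambda^{-1})
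\le\theta\,\nu(\A)+\theta\,\nu(\widehat\A)
\le2\theta\,\nu(\A)+\theta\,\nu(\D).
\]
Since $2\theta/(1-\theta)=2\Delta/(\gamma-2\Delta)\le4\Delta/\gamma$, the lemma holds with $\bO=\Q^\top$.
\end{proof}

\subsection{Perturbation of the Procrustes Rotation}

\begin{lemma}\label{lem:polar}
If $\C,\bS\in\RR^{r\times r}$ and $\bS$ is symmetric positive definite, then $\|\G(\C)-\Id_r\|\le2\|\C-\bS\|/\sigma_r(\bS)$.
\end{lemma}

\begin{proof}
Write $\C=\R\T$ with $\R=\G(\C)$ and $\T$ symmetric positive semi-definite. As $\R$ is orthogonal, hence normal, there are a complex unit vector $\bv$ and a number $\omega$ with $|\omega|=1$ such that $\bv^{\rm H}\R=\omega\bv^{\rm H}$ and $|\omega-1|=\|\R-\Id_r\|$. Here $\bv^{\rm H}$ is the conjugate transpose. Let $a=\bv^{\rm H}\T\bv\ge0$ and $b=\bv^{\rm H}\bS\bv\ge\sigma_r(\bS)$. Then
\[
|a-b|\le|\omega a-b|=|\bv^{\rm H}(\C-\bS)\bv|\le\|\C-\bS\|,
\]
and therefore $b\,|\omega-1|\le|b-a|+|\omega a-b|\le2\|\C-\bS\|$.
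\end{proof}

\subsection{Standard Probability Bounds}

The first bound is a special case of the matrix Chernoff inequality.

\begin{lemma}[{\citealp[Theorem 1.1]{tropp2012}}]\label{lem:chernoff}
Let $\M_1,\dots,\M_N$ be independent positive semi-definite $d\times d$ matrices with $\|\M_i\|\le L$ and $\sum_i\EE\M_i=\pi\Id_d$. With probability at least $1-2de^{-\pi/(8L)}$, all eigenvalues of $\sum_i\M_i$ lie in $[\pi/2,2\pi]$.
\end{lemma}

\begin{lemma}\label{lem:net}
Let $\B\in\RR^{a\times b}$ have mean-zero entries of sub-Gaussian norm at most $\sigma$. Suppose that the entries are independent, or that $\B$ is symmetric with independent entries on and above the diagonal. There is an absolute constant $C_2$ such that, for every fixed $\Y\in\RR^{b\times d}$ and $u>0$,
\[
\PP\big(\|\B\Y\|>C_2\sigma\sqrt{a+d+u}\,\|\Y\|\big)\le2e^{-u}.
\]
\end{lemma}

\begin{proof}
This is the net argument of \citet[Theorem 4.4.5]{vershynin2018}. For unit vectors $\bx$ and $\by$, the variable $\bx^\top\B\Y\by$ is a linear form in the independent entries, and its squared coefficients sum to at most $2\|\Y\|^2$. By Hoeffding's inequality \citep[Theorem 2.6.3]{vershynin2018}, its modulus is at most an absolute constant times $\sigma\sqrt v\,\|\Y\|$, except with probability $2e^{-v}$. The norm $\|\B\Y\|$ is at most twice the maximum of this modulus over $1/4$-nets of the two unit spheres, and the nets can be chosen with at most $9^a$ and $9^d$ points. Take $v=(a+d)\log9+u$ and a union bound.
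\end{proof}

\end{document}
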